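\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\wf}{\omega_{\rm f}}
\newcommand{\hth}{\hat\theta}
\newcommand{\te}{\theta^{\rm e}}
\newcommand{\xe}{x^{\rm e}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Convergence and Assignable Attractivity\\
for Safe Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence and safety theorems of Williams,
Krstic and Scheinker for Assignably Safe Extremum Seeking (ASfES). One
integration by parts reduces the algorithm, near its equilibrium, to a damped
oscillator with a small forcing term. One energy estimate then yields both
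theorems. No averaging theorem, singular perturbation theorem or eigenvalue
computation is needed, and the equilibrium is never solved for. The local safety
bound that we obtain depends only on the dither amplitude. Separately, we extend
the assigned rate to any compact set of initial conditions, safe or unsafe, and
show by an example that the threshold for the dither frequency must depend on
the filter gain.
\end{abstract}

\section{Introduction}

ASfES, introduced in \cite{WKS22,WKS24}, uses measurements of an unknown
objective $J$ and an unknown control barrier function (CBF) $h$ to steer a
parameter $\theta$ toward the solution of
\begin{equation}
  J_s^*:=\min\{J(\theta):h(\theta)\ge0\}.
\end{equation}
Along the way it should respect a rate $c>0$ chosen by the user, up to an error
that tuning can make small:
\begin{equation}\label{eq:goal}
  h(\theta(t))\ge h(\theta(0))\,\e^{-ct}-\text{error},\qquad t\ge0 .
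\end{equation}
Williams, Krstic and Scheinker \cite[Theorems 1 and 2]{WKS24} established both
properties locally, for quadratic $J$ and affine $h$ in any dimension. This paper
gives a simpler proof of those two theorems.

\subsection{Literature (safe ES, direct averaging, CBF safety filters)}

ASfES combines extremum seeking (ES) \cite{KW} with a CBF safety filter
\cite{Ames}. The only earlier proof of the $n$-dimensional theorems that we know
is the one in \cite{WKS24}. It averages the system, solves for the equilibrium in
closed form, and proves that a Jacobian of order $3n+3$ is Hurwitz through three
auxiliary spectral results. For safety it then builds reduced and boundary layer
models and proves both stable. The averaging and singular perturbation theorems
on the infinite interval \cite[Theorems 10.4 and 11.2]{Khalil} connect these
models to the algorithm. The scalar case is in \cite{WKS22}. Semiglobal results
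for related algorithms are in \cite{WKS25,WCS}. In \cite{WMN} the safety filter is
replaced by a logarithmic barrier, and \cite{DCN} treats safety under singular
perturbations in general.

The tools we use are classical. Integration by parts underlies the usual proofs
of averaging, and Fridman and coauthors have developed direct estimates for ES
with quadratic maps \cite{ZF,JFY}. A filtered gradient is a form of the heavy ball
method \cite{Polyak}, which was linked to ES in \cite{ME}, and our Lyapunov
function is the usual energy of that method with a cross term. The matrix that
symmetrizes the Jacobian in \eqref{eq:BK} comes from \cite[Lemma 1]{WKS24}. The
smoothed maximum in ASfES is the Chen--Harker--Kanzow--Smale function, whose
relation to the central path is well known \cite{CH,Kanzow}. The bound in
Lemma~\ref{lem:eq} is the duality gap on that path \cite[Section 11.2]{BV}.

With exact gradients and no smoothing, ASfES becomes the safe gradient flow of
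\cite{AC}. Quadratic Lyapunov functions for linear systems with an affine safety
filter are studied in \cite{MMA,LCS}. Lemma~\ref{lem:global} gives an explicit one
for ASfES by a pairing argument familiar from linear variational inequalities
\cite{He}.

\subsection{Results and Contribution}

The proof rests on three observations.
\begin{enumerate}
\item Since $\nabla J$ and $h$ are affine, the filters of ASfES return, up to a
small error, the exact data at a \emph{single lagged point} $y$. Near the
equilibrium, $y$ moves as a damped oscillator, and its energy decays for every
filter gain.
\item The equilibrium minimizes a logarithmic barrier function. This gives strict
safety and near-optimality together, with no cases.
\item At a strictly safe equilibrium the inequality $\dot h+ch\ge0$ is strict.
Local safety therefore follows from stability by continuity.
\end{enumerate}
The argument uses only calculus and the comparison principle for scalar
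differential inequalities. It also removes the frequency terms from the error in
\eqref{eq:goal} and drops two conditions on the dither frequencies.

Organization: Sections~\ref{sec:alg} and~\ref{sec:main} state the algorithm and
the two theorems. Sections~\ref{sec:conv} and~\ref{sec:safe}, with two short
deductions in the Appendix, contain the whole proof. Sections~\ref{sec:unsafe}
and~\ref{sec:ex} are supplements that the proof does not use. They treat unsafe
initial conditions and the order in which the frequencies are chosen.

\section{Algorithm}\label{sec:alg}

\subsection{Assignably Safe Extremum Seeking}

The maps are evaluated at $\theta=\hth+S(t)$. The dither and demodulation signals
have entries $S_i=a\sin(\omega\omega_i't)$ and
$M_i=\frac2a\sin(\omega\omega_i't)$, $1\le i\le n$. The algorithm of
\cite{WKS24} is
\begin{align}
  \dot{\hth}&=-kG_J+\gamma\,m(kG_J^TG_h-c\eta_h)\,G_h, \label{eq:th}\\
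  \dot G_q&=\wf\big[(q(\theta)-\eta_q)M-G_q\big], && q\in\{J,h\},\label{eq:G}\\
  \dot\eta_q&=\wf\big[q(\theta)-\eta_q\big], && q\in\{J,h\},\label{eq:eta}\\
  \dot\gamma&=\wf\gamma\,(1-\gamma\|G_h\|^2).\label{eq:gam}
\end{align}
Here $m(s)=\frac12(s+\sqrt{s^2+\delta})$, written $\max_\delta$ in \cite{WKS24},
is the positive root of $m(m-s)=\delta/4$. It satisfies $0<m'<1$.

\subsection{Notation and Coordinate Transformations}

The state is $x=[\hth;G_J;\eta_J;G_h;\eta_h;\gamma]$. If $\gamma(0)>0$, then
$\gamma$ stays positive, and $\sigma=1/\gamma$ obeys a linear equation. We also
introduce, for the analysis only, a lagged copy $y$ of $\hth$:
\begin{equation}\label{eq:sy}
  \dot\sigma=\wf(\|G_h\|^2-\sigma),\qquad
  \dot y=\wf(\hth-y),\quad y(0)=\hth(0).
\end{equation}
Each filter now has the form $\dot\chi=\wf(u-\chi)$, so that
\begin{equation}\label{eq:voc}
  \chi(t)=\chi(0)\e^{-\wf t}+\wf\int_0^t\e^{-\wf(t-s)}u(s)\,ds .
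\end{equation}
In particular, $\chi(t)$ lies in the convex hull of $\chi(0)$ and the past values
of $u$.

Collect the estimates used in \eqref{eq:th}, and their exact values at a point
$y$, as
\[
  z=[G_J;G_h;\eta_h;\sigma],\qquad
  Z(y)=[\nabla J(y);\nabla h(y);h(y);\|\nabla h(y)\|^2].
\]
Then \eqref{eq:th} reads $\dot{\hth}=F(z)$, where $F$ is smooth on
$\{\sigma>0\}$.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{as:1}
$J(\theta)=J^*+\frac12(\theta-\theta^*)^TH(\theta-\theta^*)$, where $H=H^T\succ0$.
\end{assumption}
\begin{assumption}\label{as:2}
$h(\theta)=h_0+h_1^T(\theta-\theta^*)$, where $h_0\in\mathbb R$ and $h_1\ne0$.
\end{assumption}
\begin{assumption}\label{as:3}
The constants $k,c,\delta,a,\wf,\omega,\omega_i'$ are positive, and the
$\omega_i'$ are distinct.
\end{assumption}
These hold throughout. The further conditions in \cite{WKS24}, that
$\omega_i'/\omega_j'$ be rational and $\omega_i'+\omega_j'\ne\omega_l'$, are not
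needed.

With exact estimates, $\hth$ would follow the vector field $f=F\circ Z$:
\begin{equation}\label{eq:f}
  f(\theta)=-k\nabla J(\theta)+\frac{m(\beta(\theta))}{\|h_1\|^2}\,h_1,\qquad
  \beta(\theta)=kh_1^T\nabla J(\theta)-ch(\theta).
\end{equation}
Lemma~\ref{lem:eq} shows that $f$ has exactly one zero $\te$. Put
\[
  \xe=\big[\te;\ \nabla J(\te);\ J(\te)+\tfrac{a^2}{4}\operatorname{Tr}H;\
  h_1;\ h(\te);\ \|h_1\|^{-2}\big].
\]
This is the equilibrium of the average system in \cite[Section 4.2]{WKS24}, and
$x-\xe$ is the vector denoted there by $\tilde x-x^{\rm a,e}$.

Fix \emph{arbitrary} numbers $\bar a,\wf^*>0$, let $a\le\bar a$ and
$\wf\ge\wf^*$, and set
\[
  \eps=\frac{\wf}{a\omega},\qquad \mu=\frac{\delta}{4kc\|h_1\|^2}.
\]
The positive constants $\rho,\eps^*,\kappa,L,C$ below may depend on
$J,h,k,c,\delta,\omega_i',\bar a,\wf^*$. They do not depend on $a,\wf,\omega,t$
or $x(0)$. The value of $C$ may change from line to line.

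\begin{theorem}[Convergence]\label{thm:1}
There are $\rho,\eps^*,L,C$ such that, if $\|x(0)-\xe\|<\rho$ and
$\omega\ge\omega^*:=\wf/(a\eps^*)$, then the solution of
\eqref{eq:th}--\eqref{eq:gam} exists for all $t\ge0$ and
\begin{equation}\label{eq:thm1}
  \limsup_{t\to\infty}|J(\theta(t))-J_s^*|\le\mu+La+C\eps .
\end{equation}
The constant $L$ stays bounded as $\delta\to0$.
\end{theorem}

\begin{theorem}[Safety at the Assigned Rate]\label{thm:2}
There are $\rho,\eps^*$ such that, if $\|x(0)-\xe\|<\rho$ and
$\omega\ge\omega^*:=\wf/(a\eps^*)$, then
\begin{equation}\label{eq:thm2}
  h(\theta(t))\ge h(\theta(0))\,\e^{-ct}-\sqrt n\,\|h_1\|\,a
  \qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The right side of \eqref{eq:thm1} is the $O(\delta+a+1/\omega)$ of
\cite[Theorem 1]{WKS24}. As in that paper, the coefficient of $1/\omega$ depends
on the other design constants. Inequality \eqref{eq:thm2} improves the error
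$O(1/\wf+1/\omega+a)$ of \cite[Theorem 2]{WKS24}, and it allows any $\wf^*>0$.

The threshold $\omega^*$ depends on $\wf$. It also does in the proof in
\cite{WKS24}, where it comes from averaging at fixed $\wf$. The wording of
Theorem~2 there could be read as promising one $\omega^*$ for all large $\wf$.
Section~\ref{sec:ex} shows that this reading is false.

\section{Convergence}\label{sec:conv}

\subsection{The Filters Measure at the Lagged Point}

Let $\zeta=z-Z(y)$. Write $\zeta=[\zeta_1;\zeta_2]$, where
$\zeta_2=\sigma-\|h_1\|^2$ is the last entry.

\begin{lemma}\label{lem:filter}
Suppose that $\gamma(0)>0$ and $\|x\|\le R$ on $[0,T)$. On this interval, with
$C$ depending also on $R$,
\begin{equation}\label{eq:zeta}
  \|\zeta_1(t)-\zeta_1(0)\e^{-\wf t}\|\le C\eps,\qquad
  \|\zeta(t)\|\le C\big(\|\zeta(0)\|\e^{-\wf t/2}+\eps\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $Z$ is affine, $\frac{d}{dt}Z(y)=\wf(Z(\hth)-Z(y))$. Subtracting this from
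\eqref{eq:G}--\eqref{eq:eta} and expanding $q(\hth+S)$ exactly gives
$\dot\zeta_1=\wf(w-\zeta_1)$, where $w=[w_J;w_h;h_1^TS]$ and
\[
  w_q=(q(\hth)-\eta_q)M+(MS^T-I)\nabla q(\hth)+\tfrac12(S^T\nabla^2q\,S)M .
\]
The trigonometric polynomials $S$, $M$ and $(S^T\nabla^2q\,S)M$ are odd, so they
have no constant term. Neither does $MS^T-I$, because the $\omega_i'$ are
distinct. Hence each entry of $w$ is a finite sum of terms
$a^{-1}b(t)\e^{{\rm i}\nu\omega t}$, where $\nu\ne0$ is fixed and $b$ is a fixed
polynomial in $(a,\hth,\eta_J,\eta_h)$. By \eqref{eq:th} and \eqref{eq:eta},
$|b|\le C$ and $|\dot b|\le C\wf$. Integration by parts gives
\[
  \Big|\wf\int_0^t\e^{-\wf(t-s)}b(s)\e^{{\rm i}\nu\omega s}\,ds\Big|
  \le\frac{3\wf\sup|b|+\sup|\dot b|}{|\nu|\omega}\le Ca\eps .
\]
With \eqref{eq:voc}, this proves the first bound. Next,
$\dot\zeta_2=\wf(u-\zeta_2)$ with $u=\|G_h\|^2-\|h_1\|^2$, and
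$|u|\le C\|\zeta_1\|$. The second bound follows from the first, from
\eqref{eq:voc}, and from $s\e^{-s}\le\e^{-s/2}$.
\end{proof}

\subsection{The Equilibrium Minimizes a Logarithmic Barrier}

\begin{lemma}\label{lem:eq}
The field $f$ has exactly one zero $\te$. It satisfies $h(\te)>0$ and
$0\le J(\te)-J_s^*\le\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $f(\theta)=0$ if and only if $\nabla J(\theta)=\lambda h_1$ for a
scalar $\lambda$ such that
$k\lambda\|h_1\|^2=m\big(k\lambda\|h_1\|^2-ch(\theta)\big)$. By the quadratic
equation for $m$, the last condition says that $\lambda>0$ and
$\lambda h(\theta)=\mu$. So the zeros of $f$ are the critical points of
$J-\mu\log h$ in $\{h>0\}$. This function is strictly convex and tends to
$+\infty$ at the boundary and at infinity, so it has exactly one critical point.
Finally, $J(\te)\ge J_s^*$ because $\te$ is safe, and convexity gives, whenever
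$h(\theta)\ge0$,
\[
  J(\theta)\ge J(\te)+\lambda\big(h(\theta)-h(\te)\big)\ge J(\te)-\mu .\qedhere
\]
\end{proof}

\subsection{The Energy Estimate}

Let $P=h_1h_1^T/\|h_1\|^2$ and $\alpha=m'(\beta(\te))\in(0,1)$. Differentiating
\eqref{eq:f} gives $Df(\te)=-k(I-\alpha P)H-c\alpha P$. Hence
\begin{equation}\label{eq:BK}
  B\,Df(\te)=-K,\qquad\text{where}\quad
  B=(I-\alpha P)^{-1},\quad K=kH+\frac{c\alpha}{1-\alpha}P .
\end{equation}
Both $B$ and $K$ are symmetric and positive definite. We measure the distance to
equilibrium by $N=\|\hth-\te\|+\|z-Z(\te)\|$.

\begin{proposition}\label{prop:stab}
There are $\rho,\eps^*,\kappa,C$ such that, if $\rho_0:=\|x(0)-\xe\|<\rho$ and
$\eps\le\eps^*$, then the solution exists for all $t\ge0$ and
\begin{equation}\label{eq:N}
  N(t)\le C(\rho_0\e^{-\kappa t}+\eps)<1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $0<r\le\min\{1,\|h_1\|^2/2\}$ be a radius to be fixed below. For small $\rho$
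we have $\gamma(0)>0$ and $N(0)+\|\zeta(0)\|\le C\rho_0<r$. Let $[0,T)$ be the
largest interval on which the solution exists and $N<r$. On it,
$\sigma\ge\|h_1\|^2/2$, and \eqref{eq:voc} shows that $\|y-\te\|\le r$ and that
$\eta_J$ is bounded. Thus $x$ is bounded independently of $r$, and
Lemma~\ref{lem:filter} gives
\[
  \|\zeta\|\le C\Delta,\qquad \Delta(t):=\rho_0\e^{-\wf^*t/2}+\eps .
\]

Put $v=y-\te$ and $p=\hth-y$, so that $\dot v=\wf p$ and
$\dot p=\dot{\hth}-\wf p$. Since $\dot{\hth}=F(Z(y)+\zeta)$, Taylor's formula and
\eqref{eq:BK} give
\[
  B\dot{\hth}=-Kv+d,\qquad \|d\|\le C(r\|v\|+\Delta).
\]
This is the forced oscillator $\wf^{-1}B\ddot v+B\dot v+Kv=d$. Its energy
\[
  V=\tfrac12(v+p)^TB(v+p)+\tfrac12p^TBp+\wf^{-1}v^TKv
\]
lies between two positive multiples of $\|v\|^2+\|p\|^2$, uniformly in
$\wf\ge\wf^*$. Along the solution,
\begin{align*}
  \dot V&=(v+2p)^T(-Kv+d)-\wf\,p^TBp+2p^TKv\\
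        &=-v^TKv-\wf\,p^TBp+(v+2p)^Td\\
        &\le-(4\kappa-Cr)V+C\Delta\sqrt V ,
\end{align*}
where $\kappa\in(0,\wf^*/2)$ and $C$ are independent of $r$. Fix $r$ with
$Cr\le\kappa$. Young's inequality gives $\dot V\le-2\kappa V+C\Delta^2$. Since
$V(0)\le C\rho_0^2$, it follows that
$V\le C(\rho_0^2\e^{-2\kappa t}+\eps^2)$.

Because $N\le C(\sqrt V+\|\zeta\|)$, the first inequality in \eqref{eq:N} holds on
$[0,T)$. Choose $\rho$ and $\eps^*$ so that its right side is at most $r/2$. Then
$N\le r/2$ and $x$ is bounded on $[0,T)$, which forces $T=\infty$.
\end{proof}

\section{Safety}\label{sec:safe}

\begin{proposition}\label{prop:safe}
If $\rho$ and $\eps^*$ in Proposition~\ref{prop:stab} are small enough, then
$h(\hth(t))\ge h(\hth(0))\e^{-ct}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Along the solution,
\[
  \tfrac{d}{dt}h(\hth)+ch(\hth)=h_1^TF(z)+ch(\hth).
\]
The right side is a continuous function of $(\hth,z)$ that does not involve $a$,
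$\wf$ or $\omega$. At $(\te,Z(\te))$ it equals $ch(\te)>0$, by
Lemma~\ref{lem:eq}. By \eqref{eq:N} it is therefore positive for all $t\ge0$ once
$\rho$ and $\eps^*$ are small. So $\e^{ct}h(\hth(t))$ is increasing.
\end{proof}

Theorems~\ref{thm:1} and~\ref{thm:2} follow at once; see
Appendices~\ref{app:1} and~\ref{app:2}.

\section{Unsafe Initial Conditions}\label{sec:unsafe}

Neither Theorem~\ref{thm:2} nor its counterpart in \cite{WKS24} guarantees that
the ball of radius $\rho$ contains an unsafe point, and the proof above uses a
ball that contains none. Recovery from unsafe points is nevertheless one purpose
of the assigned rate. For large $\wf$, Lemma~\ref{lem:filter} gives this as well,
with no restriction on $k$ or $c$.

\begin{theorem}[Semiglobal Assigned Rate]\label{thm:3}
Let $\mathcal X$ be a compact set of states with $\gamma>0$. There are
$\wf^*,\eps^*,C$, depending also on $\mathcal X$, such that the following holds.
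If $x(0)\in\mathcal X$, $a\le\bar a$, $\wf\ge\wf^*$ and $\eps\le\eps^*$, then the
solution exists for all $t\ge0$ and
\begin{align*}
  h(\theta(t))&\ge h(\theta(0))\e^{-ct}-C(1/\wf+\eps+a),\\
  \limsup_{t\to\infty}|J(\theta(t))-J_s^*|&\le\mu+C(1/\wf+\eps+a).
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:3}, uses two global inequalities for $f$. The
first is the barrier inequality of \cite[Proposition 3]{WKS24}.

\begin{lemma}\label{lem:global}
Let $Q=kH+cI$. For every $\theta$, with $\xi=\theta-\te$,
\[
  h_1^Tf(\theta)+ch(\theta)>0,\qquad \xi^TQf(\theta)\le-kc\,\xi^TH\xi .
\]
\end{lemma}

\begin{proof}
The first expression equals $m(\beta)-\beta>0$. For the second, let
$\tilde\beta$ and $\tilde m$ be the increments of $\beta$ and $m(\beta)$ from
$\te$ to $\theta$. Then $f+kH\xi=\tilde m\,h_1/\|h_1\|^2$ and
$h_1^T(f+c\xi)=\tilde m-\tilde\beta$. Since $0<m'<1$,
\[
  \|f\|^2+\xi^TQf+kc\,\xi^TH\xi=(f+kH\xi)^T(f+c\xi)
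  =\frac{\tilde m(\tilde m-\tilde\beta)}{\|h_1\|^2}\le0 .\qedhere
\]
\end{proof}

\section{Example: The Dither Threshold Must Depend on $\wf$}\label{sec:ex}

Take $n=2$, $k=c=1$, $(\omega_1',\omega_2')=(1,2)$, $e_1=[1;0]$, and
\[
  J(\theta)=\tfrac12\|\theta+e_1\|^2,\qquad h(\theta)=\theta_1 .
\]
These data satisfy all the assumptions of \cite{WKS24}.

\begin{proposition}\label{prop:ex}
There are $\ell,\delta,t_0,b_0>0$ with the following property. For every
sufficiently small $a$, the solution with $\wf=\ell\omega$ and $x(0)=\xe$
satisfies $h(\theta(t_0))\le-b_0$ for all sufficiently large $\omega$.
\end{proposition}

The proof is in Appendix~\ref{app:4}. Here $h(\theta(0))>0$, while
$1/\wf+1/\omega+a$ can be arbitrarily small. So \eqref{eq:goal} cannot hold with
error $O(1/\wf+1/\omega+a)$ if $\omega^*$ is independent of $\wf$, however small
$\rho$ is.

\section{Conclusion}

Both local theorems for ASfES follow from one energy estimate at the lagged point
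$y$. The estimate holds for every filter gain once $\wf/(a\omega)$ is small. Large
filter gains are used only to extend the assigned rate to arbitrary compact sets
of initial conditions. We have not treated the scalar Newton-based variant
described in \cite[Section 6]{WKS24}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:1}

The condition $\omega\ge\omega^*$ means $\eps\le\eps^*$. Let $L_0$ be a Lipschitz
constant of $J$ on the $(1+\sqrt n\,\bar a)$-neighborhood of the compact set
$\{J\le J_s^*+\mu\}$. It stays bounded as $\delta\to0$. Since
$\|S\|\le\sqrt n\,a$ and $N<1$, Lemma~\ref{lem:eq} gives
\[
  |J(\theta(t))-J_s^*|\le\mu+L_0\big(\sqrt n\,a+N(t)\big).
\]
Apply \eqref{eq:N} and take $L=\sqrt n\,L_0$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:2}

We have $\theta(0)=\hth(0)$ and
$h(\theta)=h(\hth)+h_1^TS\ge h(\hth)-\sqrt n\,\|h_1\|a$. Apply
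Proposition~\ref{prop:safe}. \qed

\subsection{Proof of Theorem~\ref{thm:3}}\label{app:3}

Assume $\wf\ge1$, and let all constants depend on $\mathcal X$. Put $\xi=\hth-\te$,
$W=(\xi^TQ\xi)^{1/2}$ and $\eps_1=1/\wf+\eps$. Let $[0,T)$ be the largest interval
on which the solution exists and
\begin{equation}\label{eq:boot}
  W(t)<W(0)+1,\qquad \|\zeta_1(t)-\zeta_1(0)\e^{-\wf t}\|<\|h_1\|/4 .
\end{equation}
On it, $\hth$ and $\zeta_1$ are bounded. By \eqref{eq:voc}, so are $y$, $\eta_J$
and $z$. There is also a $\tau_0$, depending only on $\mathcal X$, such that
$\|G_h\|\ge\|h_1\|/2$ when $\wf t\ge\tau_0$. By \eqref{eq:sy},
$\sigma\ge\min\{\sigma(0)\e^{-\tau_0},\|h_1\|^2/4\}$. Thus $x$ is bounded, and
Lemma~\ref{lem:filter} applies.

Since $\dot{\hth}$ is bounded, \eqref{eq:sy} gives $\|\hth-y\|\le C/\wf$. Hence
$\dot{\hth}=f(\hth)+d$, where
\[
  \|d\|=\|F(z)-F(Z(\hth))\|\le C(\e^{-\wf t/2}+\eps_1).
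\]
By Lemma~\ref{lem:global}, for some $\kappa>0$ and almost every $t$,
\[
  \dot W\le-\kappa W+C\|d\|,\qquad
  \tfrac{d}{dt}h(\hth)\ge-ch(\hth)-C\|d\| .
\]
Integrating, and using $\int_0^\infty\e^{-\wf t/2}dt=2/\wf$, we obtain
\[
  W(t)\le W(0)\e^{-\kappa t}+C\eps_1,\qquad
  h(\hth(t))\ge h(\hth(0))\e^{-ct}-C\eps_1 .
\]
For small $\eps_1$, the first of these bounds and \eqref{eq:zeta} show that both
inequalities in \eqref{eq:boot} hold with a fixed margin. So $T=\infty$. The two
claims now follow as in Appendices~\ref{app:1} and~\ref{app:2}. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:4}

In this proof a prime denotes differentiation in $\tau=\omega t$, and
$\langle\cdot\rangle$ is the mean over a period. Let
$\psi=[\sin\tau;\sin2\tau]$, so that $S=a\psi$.

\emph{Step 1: the filters at a frozen parameter.} Consider the cascade
\begin{equation}\label{eq:casc}
  u'=\cos\tau-\ell u,\qquad g'=\ell(2u\psi-g),\qquad
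  \varsigma'=\ell(\|g\|^2-\varsigma).
\end{equation}
Every solution converges exponentially to its unique periodic solution, which we
denote by $(u,g,\varsigma)$ in this step. Here $\varsigma>0$, since it is an
average of $\|g\|^2\not\equiv0$ against a positive kernel. We claim that, for
large $\ell$,
\[
  \Phi:=\big\langle g_1(\|g\|^2/\varsigma-1)\big\rangle
  =\ell^{-1}\langle g_1\varsigma'/\varsigma\rangle<0 .
\]
The functions $\ell g$ and $\ell^2\varsigma$ are trigonometric polynomials of
bounded degree. As $\ell\to\infty$, they converge coefficientwise to
$2\psi\cos\tau$ and $(3+2\cos2\tau)\sin^22\tau$, respectively. Hence, almost
everywhere,
\[
  \ell g_1\frac{\varsigma'}{\varsigma}\longrightarrow
  4\cos2\tau-\frac{4\sin^22\tau}{3+2\cos2\tau},
\]
and the limit has negative mean.

It remains to pass to the limit in the mean. The function $\varsigma'$ is the
average of $2g^Tg'$ against the same kernel, so Cauchy--Schwarz gives
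$|\varsigma'|\le2\sqrt\varsigma\,\sup\|g'\|$. Also
$\langle\|g\|^2/\varsigma\rangle=1+\ell^{-1}\langle\varsigma'/\varsigma\rangle=1$.
Thus $\ell g_1\varsigma'/\varsigma$ is bounded in $L^2$, and so is uniformly
integrable. Therefore $\ell^2\Phi$ has a negative limit. Fix $\ell$ with $\Phi<0$.

\emph{Step 2: the full system.} Let $(u^0,g^0,\varsigma^0)$ solve \eqref{eq:casc}
from $(0,e_1,1)$. Then $\inf_{\tau\ge0}\varsigma^0>0$. The function
$\phi=g^0(\|g^0\|^2/\varsigma^0-1)$ is bounded, and $\phi_1$ has long-time average
$\Phi$. Put $D=1+\sup\|\phi\|$ and $r=\delta+Dt_0+2a$, and assume $r\le1$. Below,
$O$-constants depend only on $\ell$, and $o(1)$ tends to zero uniformly in $t$ as
$\omega\to\infty$ with $a,\delta,t_0$ fixed.

The proof of Lemma~\ref{lem:eq} shows that $\te$ is a multiple of $e_1$ with
$0<\te_1\le\delta/4$. Consider an initial subinterval of $[0,t_0]$ on which
$\|\dot{\hth}\|\le D$. On it, $\|\theta\|\le r$, $|\eta_h|\le r$ and
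$\theta'/a=\psi'+o(1)$.

The variable $u_h=(h(\theta)-\eta_h)/a$ starts at $0$ and solves
$u_h'=\cos\tau-\ell u_h+o(1)$. Since $G_h'=\ell(2u_h\psi-G_h)$, we get
$(G_h,\sigma)=(g^0,\varsigma^0)+o(1)$.

Next, $J-h=(1+\|\theta\|^2)/2$. So $\tilde u=(J(\theta)-\eta_J)/a-u_h$ starts at
$-a/2$ and solves $\tilde u'=\theta^T\theta'/a-\ell\tilde u$, which gives
$\tilde u=O(r)+o(1)$. The difference $\tilde G=G_J-G_h$ starts at $\te$ and solves
$\tilde G'=\ell(2\tilde u\psi-\tilde G)$, so $\tilde G=O(r)+o(1)$ too.

Since $|m(s)-\max\{s,0\}|\le\sqrt\delta/2$, equation \eqref{eq:th} becomes
\[
  \dot{\hth}=\phi(\omega t)+O(r+\sqrt\delta)+o(1).
\]
For small $t_0,\delta,a$ and large $\omega$, this has norm below $D-\frac12$. By
continuation, the estimate holds on all of $[0,t_0]$. Integration gives
\[
  h(\theta(t_0))=t_0\Phi+O(t_0^2+\sqrt\delta+a)+o(1).
\]
Choose $t_0$ small, and then $\delta$ small. The claim follows with
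$b_0=t_0|\Phi|/2$. \qed

\end{document}
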